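# Joint Planning of Energy Storage and Transmission with Guarantees for Positively Dependent Wind

Claude

*Autonomous unpublished manuscript*

Storage near remote wind farms allows thinner transmission lines. However, the energy that a finite store loses depends on the chronology of the wind, which is hard to carry into a network design model. Qi, Liang and Shen (2015) bracket the optimal network cost under uniform and independence approximations, with no bound on the gap. In this paper, we bound the gap in advance for all stationary, associated (positively dependent) wind with finite mean. We first formulate a location model without storage dynamics. Its value is a lower bound, and when line capacity costs at most half the tariff, an explicit design costs at most 6.5 times that bound. Then we obtain accuracy $1+\varepsilon$ from a model whose number of storage steps per site and scenario is bounded in terms of $\varepsilon$ and the ratio of line cost to tariff alone. For finite variance we also bound overflow under autocorrelation. For independent uniform outputs, this lowers the constant $5/24$ of Qi et al. to the best possible $1/6$. The main insight is that prices single out one averaging horizon, and wind averaged over that horizon controls the cost of finite storage.

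*Key words*: Facility Location; Wind Energy; Energy Storage; Association; Approximation Guarantees

## 1. Introduction

A line sized for the peak output of a remote wind farm is underused most of the time. An energy storage (ES) system holds the surplus until the line has room, so the two capacities should be chosen together. Qi, Liang and Shen (2015), henceforth QLS, pose this choice as a network design problem under a feed-in tariff. Their Proposition 3 bounds the expected overflow of a finite ES system. Their Proposition 4 places the optimal network cost between the value of a model with uncapacitated storage and the cost of a sizing heuristic.

Three difficulties remain. Firstly, nothing limits the distance between these two bounds. We show that each can misstate the cost of wind variability by an arbitrarily large factor, even for independent uniform outputs. Secondly, the overflow bound requires such outputs and two further assumptions on the storage level, and QLS find that autocorrelated data can violate their upper bound. Thirdly, curtailed and pooled wind is not uniform, so the bounds concern an approximation of the network.

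We keep the network, cost terms and storage dynamics of QLS, and assume only that wind is stationary, integrable and associated. This permits arbitrary marginal distributions and arbitrarily long memory. Friction, overflow and upstream curtailment are all evaluated exactly.

We make four contributions. (1) We *bound the planning gap in advance*. A static location model improves on the uncapacitated lower bound and yields a design within a factor 6.5 of it, provided that line capacity costs at most half the tariff (Proposition 4). (2) We *bring finite storage into the conic model*. If variances are finite and all pools share their distributional shape, one additional cone per site gives a factor 7.5 in the same price range (Proposition 5). (3) We *close the gap to any accuracy* with a number of storage steps that stays bounded for all such winds and all storage prices and efficiencies (Proposition 6). (4) We *sharpen and extend the overflow bound* (Propositions 1 and 2).

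Section 2 discusses earlier work, and Section 3 describes the setting. Section 4 builds the static model, and Section 5 states the guarantees. Section 6 gives examples, and Section 7 closes. The proofs are in the e-companion.

## 2. Literature Review

Most analytical work on storage sizing treats particular inputs or limiting regimes. Su and El Gamal (2011) prove that greedy operation is optimal and solve the independent Laplace case. Kanoria et al. (2011) obtain scaling laws on grids with independent inputs, and Dey et al. (2026) study two Brownian nodes. Ciucu et al. (2019) bound losses for Markovian input. Deulkar et al. (2019) and Koksal et al. (2026) use large deviations. Apart from QLS, the work closest to our planning results is on time series aggregation. Santosuosso et al. (2025) prove that aggregated expansion models give lower bounds, and they certify the gap after solving; see also Santosuosso and Wogrin (2026). We know of no earlier bound on the gap that holds in advance for a class of dependent winds as broad as ours.

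Several of our tools are borrowed. The idea that a buffer responds to one dominant time scale appears in Choe and Shroff (1998) and Grossglauser and Bolot (1999). Cumulative overflow is a truncated variation in the sense of Łochowski (2013); Hanser (2026) gives a related episode formula. The second-moment identity behind Proposition 1 is classical for independent input (Kingman 1962, Asmussen and Pihlsgård 2007). Newman and Wright (1981, 1982) showed that Doob's martingale arguments extend to associated sums. Averaging over shifted grids follows Hochbaum and Maass (1985). Our main additional ingredient is Lemma EC.3, a first-moment inequality for the truncated variation of associated sums.

## 3. Model Settings

We use the radial network of QLS. A *layout* assigns each farm to a junction site, selects the capacity of the farm's line from a finite menu, and decides which sites receive ES. (The upstream sizing rule of QLS is a menu with one item.) Each line curtails its farm's output, and each site pools what it receives.

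**Assumption 1.** *The farm outputs are jointly stationary, integrable and associated. That is, any two bounded, coordinatewise nondecreasing functions of finitely many outputs have nonnegative covariance.*

Assumption 1 is in force except in Subsection 6.2. Independent variables are associated, and so are nondecreasing functions of associated variables (Esary et al. 1967). Hence the assumption survives curtailment and pooling. It covers nonnegatively correlated Gaussian arrays (Pitt 1982) and their integrable nondecreasing transforms. It excludes negatively correlated farms and daily cycles that the period length resolves.

Fix a site with pooled output $w_t$ and mean $\mu$. Costs are per period and in units of the tariff.

**Table 1** Notation, in terms of the parameters of QLS.

| Symbol | Meaning |
|---|---|
| $\alpha,\beta\in(0,1]$, $\rho=\alpha\beta$ | charge, discharge and round-trip efficiency |
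| $C$ | capacity of the line from the site to the load center |
| $S$, $K=\beta S$ | ES capacity in stored and in deliverable energy |
| $\eta=\delta q/p\in(0,1)$ | cost of one unit of $C$ |
| $\gamma=\delta r/(\beta p)>0$ | cost of one unit of $K$ |

In deliverable energy, the storage transition (14) of QLS is
$$x_t^C=\rho(w_t-C)^+-(C-w_t)^+,\qquad y_t=\min\{K,(y_{t-1}+x_t^C)^+\},\qquad y_0=0. \tag{1}$$
For a stationary input $x$ to this recursion, let $\ell(x,K)$ be the long-run average of $\mathbb E(y_{t-1}+x_t-K)^+$. The expected overflow of QLS is $\mathbb E[o]=\ell(x^C,K)/\rho$. Friction and overflow together lose $f(C)+\ell(x^C,K)$ per period, where $f(C)=(1-\rho)\mathbb E(w_1-C)^+$.

The variable cost of an ES site is $\eta\mu$ plus the *variability cost*
$$\begin{aligned}v(C,K)&=\eta(C-\mu)+\gamma K+f(C)+\ell(x^C,K)\\&=(1-\eta)f(C)+\eta\,\xi(C)+\gamma K+\ell(x^C,K),\end{aligned}\tag{2}$$
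where $\xi(C)=-\mathbb Ex_1^C=C-\mu+f(C)$.

An asterisk denotes the infimum over real $C$ and $K\ge0$. A negative $C$ is never optimal for nonnegative wind. QLS also require $C\ge\mu$ at ES sites. That constraint may be added to all our models at once, because the proofs never decrease $C$.

An ES-free site has variability cost $\mathrm{NV}(w_1)$, where
$$\mathrm{NV}(Z)=\min_z\{\eta z+\mathbb E(Z-\mathbb EZ-z)^+\}=\max_{0\le\nu\le1,\ \mathbb E\nu=\eta}\mathrm{Cov}(\nu,Z). \tag{3}$$
This newsvendor cost is $\eta$ times a centered conditional value-at-risk (Rockafellar and Uryasev 2002). The maximum is attained by a nondecreasing function of $Z$.

## 4. Model with Block-Balanced Storage

### 4.1. A Single Site With ES

Let $\omega=\eta(1-\eta)$ if $\eta\le1/2$, and $\omega=1/4$ otherwise. Define the horizon
$$n=\lceil\omega/\gamma\rceil. \tag{4}$$
A bar denotes an average over periods $1,\dots,n$.

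Suppose that energy moves within each block of $n$ periods subject only to friction, and that any surplus at the end of the block is lost. The variability cost becomes
$$\begin{aligned}b(C)&=\eta(C-\mu)+f(C)+\mathbb E(\bar x^C)^+\\&=\eta(C-\mu)+\mathbb E\max\Big\{\bar w-C,\ \frac{1-\rho}{n}\sum_{t=1}^n(w_t-C)^+\Big\}.\end{aligned}\tag{5}$$
This function is jointly convex in $C$ and the outputs, and it involves no storage level.

The uncapacitated benchmark is $b_\infty(C)=\eta(C-\mu)+f(C)+(\mathbb Ex_1^C)^+$. For uniform $w_1$ and $C\ge\mu$, the quantity $\eta\mu+b_\infty^*$ is the cost (5) of QLS in our units.

### 4.2. A Numerical Example

Take the prices of QLS with hourly periods, a 100-mile line and $\alpha=\beta=\sqrt{0.72}$. Then $\eta\approx0.143$, $\gamma\approx8.4\times10^{-4}$ and $n=146$. The horizon is about six days.

### 4.3. Multiple Farms

Encode a layout by the binary variables of QLS, with an extra index for the menu. Pooled outputs are linear in these variables. So is the cost $\Lambda$, which collects the fixed costs, the upstream capacity and curtailment costs, and $\sum_j\eta_j\mu_j$. The planning model is
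$$\mathrm{LB}=\min_{\text{layout},\,C}\Big\{\Lambda+\sum_{j\text{ without ES}}\mathrm{NV}_j(w_{1,j})+\sum_{j\text{ with ES}}b_j(C_j)\Big\}. \tag{6}$$
Each horizon $n_j$ depends only on prices and efficiency, so it is known before the assignment. Model (6) is a two-stage mixed-integer linear program.

The true optimal cost, OPT, is obtained by replacing $b_j(C_j)$ with $v_j(C_j,K_j)$. Below, $\Lambda_0$ is any constant with $\Lambda\ge\Lambda_0$ for every layout. Deducting it prevents unavoidable costs from diluting our ratios.

## 5. Capacitated Storage

### 5.1. Upper Bounds of Energy Overflow

PROPOSITION 1. *Let $S>0$ and $C\ge\mu$. Suppose that $w_1$ has finite variance and that $\sigma_\infty^2=\lim_N\mathrm{Var}(w_1+\dots+w_N)/N$ is finite.*

*(i) $\mathbb E[o]\le\alpha\sigma_\infty^2/(2S)$. If also $w_t\le w_{\max}$, $\mu<w_{\max}$ and $C\le w_{\max}$, then*
$$\mathbb E[o]\le\frac{\alpha\sigma_\infty^2}{2S}\Big(\frac{w_{\max}-C}{w_{\max}-\mu}\Big)^2 .$$

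*(ii) For independent uniform outputs with upper endpoint $w_{\max}\ge C$, we have $\mathbb E[o]\le\frac{\alpha}{6S}(w_{\max}-C)^2$. No smaller constant than $1/6$ is valid for all parameters.*

Part (ii) improves Proposition 3 of QLS, with no condition on the size of $S$ or on the density of the storage level. The next bound needs neither a variance nor short memory.

PROPOSITION 2. *Let $x$ be stationary and associated with mean zero, and let $\zeta=\frac{2-\eta}{\eta(1-\eta)}\mathrm{NV}(\bar x)$. Then*
$$\ell\big(x-\zeta,\,(n-1)\zeta\big)\le\frac{\mathrm{NV}(\bar x)}{1-\eta}.$$

### 5.2. A Single Site

Given a capacity $C_0$, define a design by
$$\zeta=\frac{2-\eta}{\eta(1-\eta)}\mathrm{NV}(\bar x^{C_0}),\qquad C^\dagger=C_0+(\zeta-\xi(C_0))^+,\qquad K^\dagger=(n-1)\zeta. \tag{7}$$
Let
$$\kappa=1+\frac{2+(2-\eta)\omega/\eta}{1-\eta}.$$
For $\eta\le1/2$, the range that QLS regard as practical, $\kappa=3-\eta+2/(1-\eta)\le6.5$.

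PROPOSITION 3. *(i) If $C_0$ minimizes $b$, then*
$$\max\{b_\infty^*,\mathrm{NV}(\bar w)\}\le b^*\le v^*\le v(C^\dagger,K^\dagger)\le b^*+(\kappa-1)\mathrm{NV}(\bar w)\le\kappa b^*.$$

*(ii) If $C_0$ minimizes $b_\infty$, then $v(C^\dagger,K^\dagger)\le b_\infty^*+\kappa\,\mathrm{NV}(\bar w)$.*

### 5.3. Multiple Wind Farms

Our main result follows. Write $\kappa_{\max}=\max_j\kappa_j$.

PROPOSITION 4. *Solve (6), and apply (7) at each selected ES site with $C_0$ equal to the capacity chosen by (6). Let $G$ be the true cost of the resulting network. Under Assumption 1,*
$$\mathrm{LB}\le\mathrm{OPT}\le G\le\mathrm{LB}+\sum_{j\text{ with ES}}(\kappa_j-1)\mathrm{NV}_j(\bar w_j),$$
$$G-\Lambda_0\le\kappa_{\max}(\mathrm{LB}-\Lambda_0).$$
*The factor is at most 6.5 if every $\eta_j\le1/2$. Moreover, LB is at least the value of the uncapacitated model, in which $b_\infty$ replaces $b$.*

For a conic version, assume finite variances. Let $\sigma_j$ and $\bar\sigma_j$ be the standard deviations of $w_{1,j}$ and $\bar w_j$. Each is the square root of a positive semidefinite quadratic form in the binary variables. Hence
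$$\mathrm{UB}=\min_{\text{layout}}\Big\{\Lambda+\sum_{j\text{ without ES}}g_j\sigma_j+\sum_{j\text{ with ES}}\big(g_j'\sigma_j+\kappa_jg_j''\bar\sigma_j\big)\Big\} \tag{8}$$
is a mixed-integer second-order cone program for nonnegative coefficients $g_j,g_j',g_j''$. It has one more cone per site than model (13) of QLS.

PROPOSITION 5. *Let $\lambda\ge1$. Suppose that, for every layout, $g_j\sigma_j$, $g_j'\sigma_j$ and $g_j''\bar\sigma_j$ lie between one and $\lambda$ times $\mathrm{NV}_j(w_{1,j})$, $b_{\infty,j}^*$ and $\mathrm{NV}_j(\bar w_j)$, respectively. Size the optimal layout of (8) as in Proposition 3(ii). Its true cost is at most UB, and*
$$\mathrm{UB}-\Lambda_0\le\lambda(\kappa_{\max}+1)(\mathrm{OPT}-\Lambda_0).$$

The three compared quantities are translation invariant and positively homogeneous. So $\lambda=1$ is available whenever the standardized laws of $w_{1,j}$ and $\bar w_j$ do not depend on the pool. This holds for Gaussian pools, and QLS make the same kind of assumption with uniform laws.

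### 5.4. Closing the Gap

Fix $\varepsilon\in(0,1]$, and put
$$\eta_0=\min\{\eta,1-\eta\},\qquad k=\max\{1,\lfloor10^{-8}\eta_0^2\varepsilon^4/\gamma\rfloor\},\qquad L=\lceil1/(\varepsilon\gamma k)\rceil .$$
Let $X_i$ be the sum of $x_t^C$ over the $i$th block of $k$ periods. Run the recursion in (1) for $L$ steps with inputs $X_i$, and let $O=\sum_{i\le L}(y_{i-1}+X_i-K)^+$. Define
$$\tilde v(C,K)=\eta(C-\mu)+\gamma K+f(C)+\frac{K+\mathbb EO}{kL}. \tag{9}$$

PROPOSITION 6. *The number of steps satisfies $L\le1+2\cdot10^8\eta_0^{-2}\varepsilon^{-5}$. The function $\tilde v$ is jointly convex in the capacities and the outputs. For all $C$ and $K\ge0$,*
$$\tilde v(C,K)\le(1+\varepsilon)v(C,K),\qquad v\big(C,\,K+2\varepsilon\tilde v(C,K)/\gamma\big)\le(1+3\varepsilon)\tilde v(C,K).$$
*Consequently, solving (6) with $\tilde v$ in place of $b$, and enlarging each ES system as indicated, gives a network of true cost $G$ with $G-\Lambda_0\le(1+7\varepsilon)(\mathrm{OPT}-\Lambda_0)$.*

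With $k=1$ this is ordinary truncation of the horizon, which needs about $1/(\varepsilon\gamma)$ steps. Association lets us merge periods, so the number of steps stays bounded as storage becomes cheap. Friction is still computed period by period. The constants are too large to help at current prices, so this result is structural.

## 6. Examples and Insights

### 6.1. The Gap of the Earlier Bounds

Take one farm at its own junction, no fixed costs, and independent outputs uniform on $[0,2]$. Let the bulk period of QLS be one period. Set $\beta=1$, $\alpha=1-\eta^2$ and $\gamma=2\eta^2$, and let $\eta\to0$.

Net of $\eta\mu$, the objective (18) of QLS is $\eta(C-1)+f(C)+\sqrt{5\gamma\rho/6}\,(2-C)$ on $[1,2]$. It is decreasing for small $\eta$. Their heuristic therefore selects an ES-free line, with variability cost $\eta(1-\eta)$. Their lower bound on the variability cost is at most $f(1)=\eta^2/4$.

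Here $n\sim1/(2\eta)$. Hoeffding's bound $\mathbb Ee^{s(\bar w-1)}\le e^{s^2/(2n)}$ and Jensen's inequality give $\mathrm{NV}(\bar w)\le\eta\sqrt{2\log(1/\eta)/n}$. In the other direction, (EC.1) gives $\mathrm{NV}(\bar w)\ge\eta\,\mathbb E(\bar w-1)^+$, which has order $\eta^{3/2}$.

By Proposition 3, $v^*$ lies between constant multiples of $\eta^{3/2}$ and $\eta^{3/2}\sqrt{\log(1/\eta)}$. Both earlier bounds thus miss $v^*$ by unbounded factors. In total cost, the heuristic is asymptotically twice the optimum, while design (7) is asymptotically optimal.

### 6.2. The Role of Association

Nonnegative correlation cannot replace association. Let $\rho=1$, $\eta=1/2$ and $\gamma=1/(4n)$. Put $w_t=1+Bs_t$, where the $s_t$ are independent fair signs and $B$ is an independent Bernoulli variable with mean $1/n$. The outputs are uncorrelated, and $b^*\le b(1)\le n^{-3/2}/2$.

Apply Lemma EC.1(a). When $B=1$, use the runs of positive signs as intervals. When $B=0$, the overflow rate is $(1-C)^+\ge(1-C)/2$. This gives
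$$\ell(x^C,K)\ge\frac1n\Big(\frac{2-C}{2}-\frac K4\Big)+\Big(1-\frac1n\Big)\frac{1-C}{2}=\frac{1-C}{2}+\frac1{2n}-\gamma K.$$
Hence $v^*\ge1/(2n)\ge\sqrt n\,b^*$.

### 6.3. The Value of ES

Storage capacity does not pay when $\gamma\ge\omega$, because then $n=1$ and $b(C)=v(C,0)$.

When storage is cheap, the memory of the wind sets its size. Suppose that $\rho=1$, $\eta$ is fixed, and the pool is Gaussian with $\mathrm{Var}(w_1+\dots+w_N)$ of order $N^{2H}$. As $\gamma\to0$, Proposition 3 shows that $v^*$ has order $\gamma^{1-H}$ and $K^\dagger$ has order $\gamma^{-H}$. The square-root sizing rule of QLS corresponds to $H=1/2$.

## 7. Conclusion

For stationary associated wind, a static model determines the optimal network cost up to an explicit factor. A model with boundedly many storage steps determines it to any accuracy.

The guarantees concern exact expectations and exactly solved mixed-integer models. We do not analyze sampling error or running time. We do not claim that 6.5 is the best factor, and our factor grows without bound as $\eta\to1$. Seasonal wind and meshed networks remain open.

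# E-Companion

## EC.1. Structural Properties

By truncation, the covariance inequality in Assumption 1 extends to one integrable and one bounded function, and to two square-integrable functions. In particular, $\mathbb E[x_t1_A]\ge0$ if $x$ is associated with mean zero and $A$ is an increasing event.

Taking $\nu=\eta+\eta_0(1_A-\mathbb P(A))$ with $A=\{Z>\mathbb EZ\}$ in (3) gives
$$\mathrm{NV}(Z)\ge\eta_0\,\mathbb E(Z-\mathbb EZ)^+. \tag{EC.1}$$

Write $x(I)=\sum_{t\in I}x_t$. For $a\ge0$, define
$$U_N(x;a)=\max_{\mathcal F}\sum_{I\in\mathcal F}\big(x(I)-a\big),$$
where $\mathcal F$ ranges over possibly empty families of disjoint nonempty intervals in $\{1,\dots,N\}$.

LEMMA EC.1. *Let $x$ be stationary and integrable.*

*(a) The recursion in (1) satisfies $\sum_{t\le N}(y_{t-1}+x_t-K)^+=U_N(x;K)$.*

*(b) The limit $\ell(x,K)$ exists, is at least $(\mathbb Ex_1)^+$, and satisfies*
$$\mathbb EU_N(x;K)\le N\ell(x,K)\le\mathbb EU_N(x;K)+K.$$
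*It is nondecreasing in $x$ and nonincreasing in $K$. If $e\ge0$ is jointly stationary with $x$, then $\ell(x+e,K)\le\ell(x,K)+\mathbb Ee_1$.*

*(c) $\ell\big(x-a/n,\ a(n-1)/n\big)\le\mathbb EU_n(x;a)/n$.*

*Proof.* (a) Over an interval $I$ the level rises by at most $K$, so at least $x(I)-K$ overflows. For the converse, cut time after every period with $y_t=0$. In each piece that contains an overflow, take the interval from its start to its last overflow. On this interval the level goes from $0$ to $K$ and is never reflected at $0$. Its overflow is therefore exactly $x(I)-K$.

(b) Concatenating families shows that $\mathbb EU_N$ is superadditive in $N$. Cutting a family at one point adds at most one interval, so $\mathbb EU_N+K$ is subadditive. Fekete's lemma gives the limit and both bounds. The other claims follow from the definition of $U_N$.

(c) Consider the $n$ shifted partitions of the integers into blocks of length $n$. Each gap between consecutive integers is cut by exactly one partition. So an interval $I$ is cut into $1+(|I|-1)/n$ pieces on average. The average over partitions of $\sum_{\text{pieces }I'}(x(I')-a)$ therefore equals
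$$\sum_{t\in I}(x_t-a/n)-a(n-1)/n.$$
Sum over a family and group the pieces by block. It follows that $U_N(x-a/n;\,a(n-1)/n)$ is at most $1/n$ times the sum of the values $U_n(\cdot\,;a)$ over the $N+n-1$ blocks that meet $\{1,\dots,N\}$. Here we use the two-sided stationary extension of $x$. Take expectations, divide by $N$, and let $N\to\infty$. □

LEMMA EC.2. *Let $x$ be stationary, integrable and associated, and let $Z$ be its average over $h\ge1$ periods. If $\nu\in[0,1]$ is a nondecreasing function of $Z$ with mean $\theta$, then*
$$\ell(x,K)\ge\mathbb E[\nu Z]-K\theta(1-\theta)/h.$$

*Proof.* First let $\nu$ be an indicator. Evaluate it on consecutive blocks of length $h$, and use the maximal runs of selected blocks as the family $\mathcal F$. A run starts at a block other than the first only if that block is selected and its predecessor is not. By association, this has probability at most $\theta(1-\theta)$. Lemma EC.1(a) gives the claim.

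In general, write $\nu=\int_0^11\{\nu>s\}\,ds$ and use the concavity of $\theta(1-\theta)$. □

LEMMA EC.3. *Let $x_1,\dots,x_N$ be associated with mean zero, and let $T$ be their sum. For $\pi\in(0,1)$, put*
$$c=\pi^{-1}\max\{\mathbb E[\nu T]:0\le\nu\le1,\ \mathbb E\nu=\pi\}\ge0.$$
*Then*
$$\mathbb EU_N\Big(x;\frac{2-\pi}{1-\pi}c\Big)\le\frac{\pi c}{1-\pi}.$$
*In particular, $\mathbb EU_N(x;6\,\mathbb ET^+)\le2\,\mathbb ET^+$.*

*Proof.* Let $A$ be an event of probability $\theta$. If $\theta\ge\pi$, take $\nu=(\pi/\theta)1_A$. If $\theta\le\pi$, take $\nu=1_A+\frac{\pi-\theta}{1-\theta}1_{A^c}$. Since $\mathbb ET=0$, we obtain
$$\mathbb E[T1_A]\le\begin{cases}c\theta,&\theta\ge\pi,\\[2pt] \pi c\,(1-\theta)/(1-\pi),&\theta\le\pi.\end{cases} \tag{EC.2}$$

Call a function $F\ge0$ *regular* if both $F$ and $T-F$ are nondecreasing in $x$. A nonnegative maximum of affine functions with coefficients in $\{0,1\}$ is regular. For regular $F$ and $A=\{F>0\}$, association gives
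$$(1-\mathbb P(A))\,\mathbb EF=\mathrm{Cov}(F,1_A)\le\mathrm{Cov}(T,1_A)=\mathbb E[T1_A].$$
Together with (EC.2), this shows that
$$F\text{ regular and }\mathbb P(F>0)\le\pi\quad\Longrightarrow\quad\mathbb EF\le\frac{\pi c}{1-\pi}. \tag{EC.3}$$
We apply (EC.3) twice. Let $M_t=\max_{0\le s\le t}\sum_{i=s+1}^tx_i$.

*First application.* Let $A=\{M_N>c\}$. On $A$, let $\sigma$ be the largest $s$ with $\sum_{i=s+1}^Nx_i>c$. Elsewhere put $\sigma=-1$. Then
$$T1_A=1_A\sum_{i>\sigma}x_i+\sum_{i=1}^Nx_i1\{\sigma\ge i\}.$$
Each event $\{\sigma\ge i\}$ is increasing, so the last sum has nonnegative mean. If $\mathbb P(A)>0$, it follows that $\mathbb E[T1_A]>c\,\mathbb P(A)$, and (EC.2) forces $\mathbb P(A)<\pi$. The function $(M_N-c)^+$ is regular. Hence
$$\mathbb E(M_N-c)^+\le\frac{\pi c}{1-\pi}.$$

*Second application.* Let $a=c+c/(1-\pi)$ and $A'=\{U_N(x;a)>0\}=\{\max_tM_t>a\}$. Let $\tau$ be the first $t$ with $M_t>a$, and put $\tau=\infty$ off $A'$. On $A'$ we have $M_N\ge M_\tau+\sum_{i>\tau}x_i$. The events $\{\tau<i\}$ are increasing. If $\mathbb P(A')>0$, we therefore get
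$$a\,\mathbb P(A')<\mathbb E[M_N1_{A'}]\le c\,\mathbb P(A')+\frac{\pi c}{1-\pi}.$$
This implies $\mathbb P(A')<\pi$. The function $U_N(x;a)$ is regular, so (EC.3) proves the main claim.

For the last claim, take $\pi=1/2$ and note that $c\le2\,\mathbb ET^+$. □

## EC.2. Proofs

### EC.2.1. Proof of Proposition 1

Let $x$ be stationary, associated and square integrable, with mean zero and partial sums $T_t$. Put $u_t=(y_{t-1}+x_t-K)^+$ and $l_t=(-y_{t-1}-x_t)^+$. Then
$$(y_{t-1}+x_t)^2=y_t^2+2Ku_t+u_t^2+l_t^2 .$$
By induction, $y_t$ is nondecreasing in $x$. So is $T_t-y_t=\sum_{i\le t}(u_i-l_i)$. Hence $\mathbb E[y_{t-1}x_t]\le\mathbb E[T_{t-1}x_t]$, with equality for independent inputs. Summing over $t$ gives
$$2K\,\mathbb EU_N(x;K)+\mathbb E\sum_{t\le N}(u_t^2+l_t^2)+\mathbb Ey_N^2\le\mathbb ET_N^2. \tag{EC.4}$$
Thus $\ell(x,K)\le\lim_N\mathbb ET_N^2/(2KN)$.

Now $x_t^C\le\rho(w_t-C)\le\rho s(w_t-\mu)$ with $s=1$. In the bounded case this also holds with $s=(w_{\max}-C)/(w_{\max}-\mu)$, because
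$$s(w_t-\mu)-(w_t-C)=(1-s)(w_{\max}-w_t)\ge0.$$
By monotonicity of $\ell$,
$$\mathbb E[o]=\frac{\ell(x^C,K)}{\rho}\le\frac{\rho s^2\sigma_\infty^2}{2\beta S}=\frac{\alpha s^2\sigma_\infty^2}{2S}.$$
This proves (i).

For independent outputs uniform on $[\mu-d,\mu+d]$, we have $\sigma_\infty^2=d^2/3$, which gives the bound in (ii). For sharpness, take $\alpha=\beta=1$ and $C=\mu$. Then (EC.4) is an equality, $u_t,l_t\le d$, and $\mathbb E\sum_tl_t=\mathbb EU_N+\mathbb Ey_N$. Dividing by $N$ and passing to the limit gives $\mathbb E[o]\ge d^2/(6(S+d))$. Let $S\to\infty$. □

### EC.2.2. Proof of Proposition 2

Apply Lemma EC.3 with $N=n$ and $\pi=\eta$. By (3), $c=n\,\mathrm{NV}(\bar x)/\eta$. Hence $\mathbb EU_n(x;n\zeta)\le n\,\mathrm{NV}(\bar x)/(1-\eta)$. Now use Lemma EC.1(c) with $a=n\zeta$. □

### EC.2.3. Proof of Proposition 3

*Raising the line capacity.* For $z\ge0$, write $x_t^{C+z}=x_t^C-z+e_t$, where
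$$e_t=(1-\rho)\big[(w_t-C)^+-(w_t-C-z)^+\big]\ge0 .$$
Since $\mathbb Ee_1=f(C)-f(C+z)$, we have
$$f(C+z)+\ell(x^{C+z},K)\le f(C)+\ell(x^C-z,K), \tag{EC.5}$$
$$f(C+z)+\mathbb E(\bar x^{C+z})^+\le f(C)+\mathbb E(\bar x^C-z)^+. \tag{EC.6}$$

*Lower bounds.* Jensen's inequality gives $b\ge b_\infty$. By (5), $b(C)\ge\eta(C-\mu)+\mathbb E(\bar w-C)^+\ge\mathrm{NV}(\bar w)$.

Fix $(C,K)$, and put $Z=\bar x^C$. If $\mathbb P(Z>0)\le\eta$, set $z=0$ and $\nu=1\{Z>0\}$. Otherwise choose $z>0$ with $\mathbb P(Z>z)\le\eta\le\mathbb P(Z\ge z)$. Then let $\nu$ equal one above $z$ and zero below $z$, with its value at $z$ chosen so that $\mathbb E\nu=\eta$.

In both cases, $\mathbb E[\nu Z]=\eta z+\mathbb E(Z-z)^+$. Also $\theta=\mathbb E\nu\le\eta$, so $\theta(1-\theta)\le\omega\le\gamma n$. The sequence $x^C$ is associated, being a nondecreasing transform of $w$. Lemma EC.2 and (EC.6) give
$$v(C,K)\ge\eta(C+z-\mu)+f(C)+\mathbb E(Z-z)^+\ge b(C+z)\ge b^*.$$

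*Upper bounds.* Write $f_0=f(C_0)$, $\xi_0=\xi(C_0)$ and $N_0=\mathrm{NV}(\bar x^{C_0})$. The sequence $\tilde x=x^{C_0}+\xi_0$ has mean zero. With $z=(\zeta-\xi_0)^+$, we have $x^{C_0}-z\le\tilde x-\zeta$. We also have $\gamma(n-1)\le\omega$. So (2), (EC.5) and Proposition 2 give
$$v(C^\dagger,K^\dagger)\le(1-\eta)f_0+\eta\max\{\xi_0,\zeta\}+\omega\zeta+\frac{N_0}{1-\eta}.$$
Since $\eta\zeta=N_0+N_0/(1-\eta)$, it follows that
$$v(C^\dagger,K^\dagger)\le(1-\eta)f_0+\max\{\eta\xi_0,N_0\}+(\kappa-1)N_0. \tag{EC.7}$$

Next, $N_0\le\mathrm{NV}(\bar w)$. To see this, take a nondecreasing maximizer $\nu$ in (3) for $\bar x^{C_0}$. The difference $w_t-x_t^{C_0}=C_0+(1-\rho)(w_t-C_0)^+$ is nondecreasing in $w_t$. Association then gives $\mathrm{Cov}(\nu,\bar w)\ge\mathrm{Cov}(\nu,\bar x^{C_0})=N_0$.

Finally, taking $z=\xi_0$ in the minimum in (3) shows that
$$b(C_0)=(1-\eta)f_0+\eta\xi_0+\mathbb E(\bar x^{C_0})^+\ge(1-\eta)f_0+\max\{\eta\xi_0,N_0\}.$$
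With (EC.7), this proves (i). Likewise,
$$b_\infty(C_0)=(1-\eta)f_0+\eta\xi_0+(-\xi_0)^+\ge(1-\eta)f_0+\eta\xi_0^+.$$
With (EC.7), this proves (ii). □

### EC.2.4. Proof of Proposition 4

In every layout, each pool is stationary, integrable and associated, and the sizing problem separates by site. Applying $b_\infty^*\le b^*\le v^*$ at every ES site and minimizing over layouts gives both lower-bound claims.

For the optimal layout of (6), sum the upper bound of Proposition 3(i) over the ES sites. This gives the additive bound on $G$. The multiplicative bound follows from
$$\sum_j\mathrm{NV}_j(\bar w_j)\le\sum_jb_j^*\le\mathrm{LB}-\Lambda_0 .\qquad\square$$

### EC.2.5. Proof of Proposition 5

By Proposition 3(ii), the objective of (8) is at least the true cost of the corresponding design. By Proposition 3(i), each ES term is at most
$$\lambda\big(b_{\infty,j}^*+\kappa_j\mathrm{NV}_j(\bar w_j)\big)\le\lambda(\kappa_j+1)v_j^*.$$
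Each ES-free term is at most $\lambda$ times its true value. Evaluate (8) at a layout that is optimal for the true problem, and use $\Lambda\ge\Lambda_0$. □

### EC.2.6. Proof of Proposition 6

The bound on $L$ follows from $k\ge10^{-8}\eta_0^2\varepsilon^4/(2\gamma)$.

By Lemma EC.1(a), $O=U_L(X;K)$. Thus $kLf(C)+\mathbb EO$ is the expected maximum, over families $\mathcal F$ of intervals of blocks, of
$$\sum_{t\text{ covered}}(w_t-C)+(1-\rho)\sum_{t\text{ not covered}}(w_t-C)^+-K|\mathcal F|.$$
This proves convexity.

Write $x=x^C$, $\xi=\xi(C)$ and $\tilde x=x+\xi$. Since $\ell(x,K)\ge(-\xi)^+$, equation (2) gives $v\ge\gamma K$. Hence $K/(kL)\le\varepsilon v$. Also $\mathbb EO\le\mathbb EU_{kL}(x;K)\le kL\,\ell(x,K)$. Together these give $\tilde v\le(1+\varepsilon)v$.

For the second inequality, put $\Delta=\varepsilon\tilde v/\gamma$. Lemma EC.1(b) gives
$$\tilde v\ge(1-\eta)f(C)+\eta\xi+\gamma K+\ell(X,K)/k. \tag{EC.8}$$
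If $k=1$, the right side is $v(C,K)$, and the extra storage costs $2\varepsilon\tilde v$, so the claim holds. Assume $k\ge2$ from now on, so that $\gamma k\le10^{-8}\eta_0^2\varepsilon^4$.

*Step 1: rounding to blocks.* Let $R=\min\{U_k(x;\Delta),U_k(-x;\Delta)\}$, and let $R_i$ be the same quantity computed on block $i$. We claim that
$$\ell(x,K+2\Delta)\le\big(\ell(X,K)+\mathbb ER\big)/k. \tag{EC.9}$$

Take an optimal family for $U_{kN}(x;K+2\Delta)$, with adjacent intervals merged. Let it have $J$ intervals and indicator sequence $\nu_t$. Suppose that $\nu$ changes value $s_i$ times inside block $i$. Then $\sum_is_i\le2J$.

If $s_i\ge1$, the ones and the zeros of that block each form at most $s_i$ runs. So $\sum_{t\in\text{block}}\nu_tx_t-\Delta s_i$ is at most both $U_k(x;\Delta)$ and $X_i+U_k(-x;\Delta)$, evaluated on that block. It is therefore at most $X_i^++R_i$.

On each such block, replace $\nu$ by the constant $1\{X_i>0\}$. The resulting sequence of block values is a subsequence of $\nu$, so it has at most $J$ runs of ones. Hence
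$$U_{kN}(x;K+2\Delta)\le U_N(X;K)+\sum_{i\le N}R_i,$$
which proves (EC.9).

*Step 2: fluctuations at an intermediate scale.* Put
$$m=\lceil20000/\varepsilon^2\rceil,\qquad h=\lceil\eta_0/(\gamma mk)\rceil,\qquad n_0=mhk.$$
The bound on $\gamma k$ gives $\gamma mk\le\eta_0$. It follows that
$$\eta_0\le\gamma n_0\le2\eta_0,\qquad36\gamma h^2k\ge\frac{36\cdot10^8}{20001^2}>1. \tag{EC.10}$$

Let $Z$ be the average of $x$ over $n_0$ periods. Apply Lemma EC.2 to the associated sequence $X$, averaged over $mh$ steps, with $\nu$ a nondecreasing maximizer in (3) for $Z$. This gives
$$\ell(X,K)/k\ge\mathrm{NV}(Z)-\eta\xi-K\eta(1-\eta)/n_0.$$
Since $\eta(1-\eta)\le\eta_0\le\gamma n_0$, inequality (EC.8) yields $\tilde v\ge\mathrm{NV}(Z)$. Let $e(N)=\mathbb E(\tilde x_1+\dots+\tilde x_N)^+$. By (EC.1) and (EC.10),
$$e(n_0)\le n_0\tilde v/\eta_0\le2\tilde v/\gamma.$$

Let $B_1,\dots,B_m$ be the sums of $\tilde x$ over consecutive blocks of length $hk$. Let $B_i'$ be independent variables with the same marginals, and let $\chi_i$ be independent fair signs. We use two published facts:

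- A sum of associated integrable variables dominates, in the convex order, the sum of independent variables with the same marginals (Christofides and Vaggelatou 2004).
- For real $a_i$, $\mathbb E|\sum\chi_ia_i|\ge(\sum a_i^2/2)^{1/2}$ (Szarek 1976).

With symmetrization and the Cauchy–Schwarz inequality, they give
$$\mathbb E\Big|\sum B_i\Big|\ge\mathbb E\Big|\sum B_i'\Big|\ge\frac12\mathbb E\Big|\sum\chi_iB_i'\Big|\ge\frac{\sqrt m}{2\sqrt2}\,\mathbb E|B_1|.$$
All these variables have mean zero, so $e(hk)\le2\sqrt2\,e(n_0)/\sqrt m\le\Delta/25$.

The last claim of Lemma EC.3 applies to both $\tilde x$ and $-\tilde x$. It gives $\mathbb EU_{hk}(\pm\tilde x;\Delta/4)\le\Delta/12$. By superadditivity,
$$\mathbb EU_k(\pm\tilde x;\Delta/4)\le\frac{\Delta}{12h}. \tag{EC.11}$$

*Step 3: the rounding error.* Since $\ell(X,K)/k\ge(-\xi)^+$, inequality (EC.8) gives $\tilde v\ge\eta_0|\xi|$. Hence $k|\xi|\le\Delta/2$, and $U_k(\pm x;\Delta)\le U_k(\pm\tilde x;\Delta/2)$.

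If $\Delta=0$, then (EC.11) gives $\mathbb ER=0$. Otherwise, $U_k(-x;\Delta)>0$ implies $U_k(-\tilde x;\Delta/4)>\Delta/4$. By (EC.11) and Markov's inequality, this has probability at most $1/(3h)$.

The function $U_k(x;\Delta)$ is nondecreasing in $x$, while the event $\{U_k(-x;\Delta)>0\}$ is decreasing. Association and (EC.10) therefore give
$$\mathbb ER\le\mathbb EU_k(x;\Delta)\;\mathbb P\big(U_k(-x;\Delta)>0\big)\le\frac{\Delta}{36h^2}\le k\gamma\Delta.$$
Combining this with (EC.8) and (EC.9), we obtain
$$v(C,K+2\Delta)\le\tilde v+3\gamma\Delta=(1+3\varepsilon)\tilde v.$$

For the network, sum the two inequalities over the ES sites and minimize over layouts, as in the proof of Proposition 4. The resulting factor is $(1+\varepsilon)(1+3\varepsilon)\le1+7\varepsilon$. □
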